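# A DIRECT PROOF OF CONVERGENCE TO MINIMUM-NORM FIXED POINTS OF PSEUDOCONTRACTIONS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a continuous pseudocontractive self-mapping, with a fixed point, of a closed convex set containing the origin of a real Hilbert space. Yao, Colao, Marino and Xu proved that the implicit iteration $x_n=\beta_nx_{n-1}+(1-\alpha_n-\beta_n)Tx_n$ converges strongly to the minimum-norm fixed point of $T$ when $\alpha_n,\beta_n\ge0$ tend to zero, $0<\alpha_n+\beta_n<1$ and $\sum\alpha_n=\infty$. We give a short proof which shows from a single inequality that the iterates form a Cauchy sequence. It uses no weak compactness, demiclosedness, resolvent or projection. We also show that their theorem on an explicit iteration for strict pseudocontractions is false as printed, and we prove it under a corrected stepsize condition by the same method.

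2010 *Mathematics Subject Classification*: 47H05, 47H10, 47J25.

*Key words and phrases*: Implicit algorithm, Explicit algorithm, Minimum-norm fixed point, Pseudocontraction, Cauchy sequence.

## 1. Introduction

A classical way to make a fixed point iteration converge in norm is to pull it slightly towards the origin. Let $C$ be a closed convex subset of a real Hilbert space $H$ with $0\in C$, and let $T:C\to C$ have a fixed point. For nonexpansive $T$, Browder [1] and Halpern [2] showed that the solutions of

$$z_t=(1-t)Tz_t,\quad 0<t<1, \tag{1.1}$$

converge, as $t\to0$, to the fixed point of least norm. Yao, Colao, Marino and Xu [3, Theorem 3.3] obtained the same limit for continuous pseudocontractions and the algorithm

$$x_n=\beta_nx_{n-1}+(1-\alpha_n-\beta_n)Tx_n,\quad n\ge1, \tag{1.2}$$

where $\alpha_n,\beta_n\ge0$ tend to zero, $0<\alpha_n+\beta_n<1$ and $\sum\alpha_n=\infty$. They pass to the nonexpansive resolvent $(2I-T)^{-1}$, prove by weak compactness and demiclosedness that its path (1.1) converges, and then compare $(x_n)$ with that path.

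A shorter route is available, because (1.2) is a regularized proximal point algorithm for $I-T$, of the kind studied by Kamimura and Takahashi [4] and Xu [5, 6]. The standard argument for such algorithms is the simplest earlier one known to us. It has four steps (see [5, Theorem 5.1] and the outline in [7, Section 2]):

- (a) show that $(x_n)$ is bounded and that its residuals tend to zero;
- (b) use the convexity of the fixed point set to project the origin onto it, obtaining a point $x^*$ and a variational inequality;
- (c) prove $\limsup_n\langle x^*,x^*-x_n\rangle\le0$ by weak compactness and demiclosedness;
- (d) apply a lemma on real sequences to $\|x_n-x^*\|^2$.

Weak compactness has been avoided before. Halpern's proof for (1.1) is a Cauchy argument, which rests on the monotonicity of $\|z_t\|$ in $t$. The norms of the iterates (1.2) need not be monotone. The work closest to ours is that of Pinto [7], who builds on Kohlenbach [8] and Ferreira, Leuştean and Pinto [9]. He removes weak compactness from Xu's proof by comparing the iterates with approximate fixed points. That analysis keeps (b) and (c) in approximate form, and so needs quantitative versions of the convexity of the fixed point set, of the projection and of its variational inequality.

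This paper has two aims. The main one is to prove [3, Theorem 3.3], with its hypotheses unchanged, without steps (b) and (c). We too use approximate fixed points, but we take them from the sequence itself: they are the iterates along which $\|x_n\|$ tends to its lower limit. With this choice, the inequality that gives (a) also shows that $(x_n)$ is Cauchy and identifies the limit. The second aim is to treat the explicit algorithm of [3, Theorem 4.1]. That theorem is false as printed, so we give a counterexample and prove a corrected statement.

Section 2 contains the definitions and one elementary lemma. The main proof is in Section 3. Section 4, on which it does not depend, concerns the explicit algorithm.

Throughout, we write

- $Fix(T)$ for the fixed point set of $T$;
- $A$ for $I-T$, so that $Fix(T)$ is the zero set of $A$;
- $x_n\to x$ for convergence in norm.

## 2. Preliminaries

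Two classes of mappings $T:C\to C$ will occur.

- $T$ is a *pseudocontraction* if $\langle Tx-Ty,x-y\rangle\le\|x-y\|^2$ for $x,y\in C$, that is,

$$\langle Ax-Ay,x-y\rangle\ge0,\quad x,y\in C. \tag{2.1}$$

- $T$ is a *$\kappa$-strict pseudocontraction*, where $0\le\kappa<1$, if $\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|Ax-Ay\|^2$ for $x,y\in C$, that is,

$$2\langle Ax-Ay,x-y\rangle\ge(1-\kappa)\|Ax-Ay\|^2,\quad x,y\in C. \tag{2.2}$$

The next lemma is a form of the well-known one in step (d) (cf. [5, Lemma 2.5]).

**Lemma 2.1.** *Let $t_n\in[0,1]$ with $\sum t_n=\infty$. If real sequences $(a_n)$ and $(b_n)$ satisfy*

$$a_n\le(1-t_n)a_{n-1}+t_nb_n,\quad n\ge1,$$

*then $\limsup_na_n\le\limsup_nb_n$.*

*Proof.* If $b\in\mathbb R$ and $b_n\le b$ for all $n>N$, then by induction $a_n-b\le(a_N-b)\prod_{k=N+1}^n(1-t_k)$, and the product tends to $0$. ■

## 3. The Implicit Algorithm and Its Convergence

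Fix $x_0\in C$ and numbers $\alpha_n,\beta_n\ge0$ with

$$0<\alpha_n+\beta_n<1. \tag{3.1}$$

For $n\ge1$, the iterate $x_n\in C$ is the solution of

$$x_n=\beta_nx_{n-1}+(1-\alpha_n-\beta_n)Tx_n. \tag{3.2}$$

**Remark 3.1.** As in [3], this definition is justified by a theorem of Deimling [10]: a continuous self-mapping $U$ of a nonempty closed convex subset of $H$ has exactly one fixed point if $\langle Ux-Uy,x-y\rangle\le\rho\|x-y\|^2$ for some $\rho<1$ and all $x,y$. Under the hypotheses below it applies to $Ux=\beta_nx_{n-1}+(1-\alpha_n-\beta_n)Tx$. It plays no part in the convergence proof, which works for any sequence in $C$ satisfying (3.2).

**Theorem 3.2.** ([3, Theorem 3.3]). *Suppose that $C$ is a closed convex subset of a real Hilbert space, that $0\in C$, and that $T:C\to C$ is a continuous pseudocontraction having a fixed point. Let $\alpha_n,\beta_n\ge0$ satisfy (3.1) and*

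(i) $\alpha_n\to0$ *and* $\beta_n\to0$;

(ii) $\sum_n\alpha_n=\infty$.

*Then $T$ has a unique fixed point of minimum norm, and the iterates (3.2) converge strongly to it.*

*Proof.* Put $t_n=\alpha_n/(\alpha_n+\beta_n)$ and $\lambda_n=(1-\alpha_n-\beta_n)/(\alpha_n+\beta_n)$. Since $\alpha_n\le t_n\le1$, we have $\sum t_n=\infty$. Also $0<\lambda_n\to\infty$, and (3.2) reads

$$t_nx_n+(1-t_n)(x_n-x_{n-1})=-\lambda_nAx_n. \tag{3.3}$$

Let $q\in C$ and take the inner product of (3.3) with $2(x_n-q)$. On the left use

$$\begin{aligned}
2\langle x_n,x_n-q\rangle&=\|x_n-q\|^2+\|x_n\|^2-\|q\|^2,\\
2\langle x_n-x_{n-1},x_n-q\rangle&\ge\|x_n-q\|^2-\|x_{n-1}-q\|^2,
\end{aligned}$$

and on the right use (2.1). The result is

$$\|x_n-q\|^2\le(1-t_n)\|x_{n-1}-q\|^2+t_n\big(\|q\|^2-\|x_n\|^2\big)+2\lambda_n\langle Aq,q-x_n\rangle. \tag{3.4}$$

For $q=p\in Fix(T)$ the last term vanishes, and induction gives $\|x_n-p\|\le\max\{\|x_0-p\|,\|p\|\}$. So $(x_n)$ is bounded, and $Ax_n\to0$ by (3.3).

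Now choose a subsequence $(q_j)$ of $(x_n)$ with $\|q_j\|^2\to\ell:=\liminf_n\|x_n\|^2$, and put

$$d_n=\limsup_{j\to\infty}\|x_n-q_j\|.$$

Take $q=q_j$ in (3.4) and let $j\to\infty$ with $n$ fixed. Since $(q_j)$ is bounded and $Aq_j\to0$, we get

$$d_n^2\le(1-t_n)d_{n-1}^2+t_n\big(\ell-\|x_n\|^2\big).$$

Here $\limsup_n(\ell-\|x_n\|^2)=0$ by the definition of $\ell$, so $d_n\to0$ by Lemma 2.1. As $\|x_n-x_m\|\le d_n+d_m$, the sequence $(x_n)$ is Cauchy. Its limit $x^*$ lies in $C$, and $Ax^*=0$ by continuity.

Finally, for any $p\in Fix(T)$, Lemma 2.1 applied to (3.4) with $q=p$ gives

$$\|x^*-p\|^2\le\|p\|^2-\|x^*\|^2.$$

Hence every fixed point other than $x^*$ has larger norm than $x^*$. ■

**Remark 3.3.** The usual recursion contains the term $2\langle x^*,x^*-x_n\rangle$, and steps (b) and (c) serve to show that its upper limit is nonpositive. In our recursion its place is taken by $\ell-\|x_n\|^2$, for which there is nothing to prove. The convexity of $Fix(T)$ is never used, and the convexity of $C$ and the condition $0\in C$ enter only through Remark 3.1. The function $x\mapsto\limsup_j\|x-q_j\|$ is familiar from Edelstein's asymptotic centers [11], but no result about those is needed.

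**Remark 3.4.** In [3, Remark 3.4] it is asked how to adapt the algorithm when $0\notin C$. For any nonempty closed convex $C$, with the other hypotheses unchanged, the proof above covers

$$x_n=P_C[\beta_nx_{n-1}+(1-\alpha_n-\beta_n)Tx_n],$$

where $P_C$ is the metric projection (see [12] for other projected schemes). Indeed, this equation says that $x_n\in C$ and

$$\langle t_nx_n+(1-t_n)(x_n-x_{n-1})+\lambda_nAx_n,\ x_n-q\rangle\le0,\quad q\in C. \tag{3.5}$$

It determines $x_n$, since the variational inequality of a continuous strongly monotone mapping $C\to H$ has exactly one solution [13, Chapter III]. Inequality (3.5) gives (3.4) as before. With $q=Tx_n$ it gives $\lambda_n\|Ax_n\|\le\|x_n\|+\|x_{n-1}\|$, so boundedness still implies $Ax_n\to0$. These were the only two uses of (3.3).

## 4. The Explicit Algorithm and Its Convergence

In this section $C$ need not contain the origin. For a $\kappa$-strict pseudocontraction $T$ and $x_0\in C$, the second algorithm of [3] is

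$$\begin{cases}y_n=P_C[(1-\alpha_n)x_n],\\ x_{n+1}=(1-\delta_n)x_n+\delta_n\gamma_ny_n+\delta_n(1-\gamma_n)Ty_n.\end{cases} \tag{4.1}$$

Theorem 4.1 of [3] asserts convergence when $Fix(T)\neq\emptyset$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $0<\liminf\delta_n\le\limsup\delta_n<1$ and $\gamma_n\in(0,\kappa)$. These conditions do not suffice.

**Example 4.1.** Let $C=H=\mathbb R$ and $Tx=-2x$. Then $T$ is a $\frac13$-strict pseudocontraction. (Formulas (2.2) and (2.4) of [3] normalize $\kappa$ differently, but they agree at $\kappa=\frac13$.) Take $\alpha_n=1/(n+5)$, $\gamma_n=\frac19$ and $\delta_n=\frac9{10}$. All the conditions just listed hold, yet

$$x_{n+1}=\Big(-\frac75+\frac32\alpha_n\Big)x_n,\qquad |x_{n+1}|\ge\frac{11}{10}|x_n|.$$

So $(x_n)$ diverges whenever $x_0\ne0$.

The error comes from [3, Lemma 2.3(3)]. The mapping $\gamma I+(1-\gamma)T$ is nonexpansive for $\gamma\in[\kappa,1]$, but need not be for $\gamma<\kappa$. Condition (3) below repairs the statement. It holds, in particular, if $(\delta_n)$ is as in [3], $\gamma_n\ge\kappa$ and $\limsup\gamma_n<1$.

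**Theorem 4.2.** *Suppose that $C$ is a closed convex subset of a real Hilbert space and that $T:C\to C$ is a $\kappa$-strict pseudocontraction having a fixed point. Let $\alpha_n,\delta_n\in(0,1)$ and $\gamma_n\in[0,1)$, put $h_n=\delta_n(1-\gamma_n)$, and assume*

(1) $\alpha_n\to0$;

(2) $\sum_n\alpha_n=\infty$;

(3) $0<\liminf_nh_n\le\limsup_nh_n<1-\kappa$.

*Then the iterates (4.1) converge strongly to the unique fixed point of $T$ of minimum norm.*

*Proof.* After discarding finitely many terms, we may fix $c>0$ such that, for all $n$,

$$c\le h_n\le1-\kappa-2c,\qquad\varepsilon_n:=(1+1/c)\alpha_n\le\tfrac12.$$

Put $t_n=\alpha_n\delta_n$. Then $c\alpha_n\le h_n\alpha_n\le t_n\le\alpha_n$, so $t_n\to0$ and $\sum t_n=\infty$. With $w_n=(1-\delta_n)x_n+\delta_ny_n$ we have $x_{n+1}=w_n-h_nAy_n$. Thus, for $q\in C$,

$$\|x_{n+1}-q\|^2=\|w_n-q\|^2-2h_n\langle Ay_n,w_n-y_n\rangle-2h_n\langle Ay_n,y_n-q\rangle+h_n^2\|Ay_n\|^2. \tag{4.2}$$

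We estimate the first three terms in turn. Since $\|\cdot\|^2$ is convex and $P_C$ is nonexpansive,

$$\begin{aligned}\|w_n-q\|^2&\le(1-\delta_n)\|x_n-q\|^2+\delta_n\|(1-\alpha_n)x_n-q\|^2\\&=(1-t_n)\|x_n-q\|^2+t_n\big(\|q\|^2-(1-\alpha_n)\|x_n\|^2\big).\end{aligned}$$

Since $x_n\in C$, we have $\|w_n-y_n\|\le\|x_n-y_n\|\le\alpha_n\|x_n\|$, and so

$$2\langle Ay_n,w_n-y_n\rangle\ge-c\|Ay_n\|^2-\alpha_n^2\|x_n\|^2/c.$$

By (2.2), with $e_n(q)=2\langle Aq,\ q-y_n+(1-\kappa)Ay_n\rangle$,

$$2\langle Ay_n,y_n-q\rangle\ge(1-\kappa)\|Ay_n\|^2-e_n(q).$$

Insert these bounds in (4.2), and use $h_n\alpha_n\le t_n$ and $h_n(1-\kappa-c-h_n)\ge c^2$. We obtain the counterpart of (3.4):

$$\|x_{n+1}-q\|^2\le(1-t_n)\|x_n-q\|^2+t_n\big(\|q\|^2-r_n\big)+h_ne_n(q), \tag{4.3}$$

where

$$r_n=(1-\varepsilon_n)\|x_n\|^2+\frac{c^2}{t_n}\|Ay_n\|^2\ge0.$$

Let $\ell=\liminf_nr_n$. For $p\in Fix(T)$ we have $e_n(p)=0$, so Lemma 2.1 gives

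$$\limsup_n\|x_n-p\|^2\le\|p\|^2-\ell. \tag{4.4}$$

In particular $\ell$ is finite. Choose $n_j\to\infty$ with $r_{n_j}\to\ell$, and put $q_j=x_{n_j}$. The definition of $r_n$ shows that $\limsup_j\|q_j\|^2\le\ell$ and, as $t_n\to0$, that $Ay_{n_j}\to0$. Moreover $\|q_j-y_{n_j}\|\le\alpha_{n_j}\|q_j\|\to0$, and $A$ is Lipschitz by (2.2). Hence $Aq_j\to0$, and $e_n(q_j)\to0$ for each fixed $n$.

By (4.3), the numbers $d_n=\limsup_j\|x_n-q_j\|$ therefore satisfy

$$d_{n+1}^2\le(1-t_n)d_n^2+t_n(\ell-r_n).$$

Lemma 2.1 gives $d_n\to0$, so $(x_n)$ is Cauchy. Its limit $x^*\in C$ is also the limit of $(q_j)$, whence $Ax^*=0$ and $\|x^*\|^2\le\ell$. Now (4.4) yields $\|x^*-p\|^2\le\|p\|^2-\|x^*\|^2$ for every $p\in Fix(T)$, so $x^*$ is the unique fixed point of minimum norm. ■

**Remark 4.3.** This proof needs the residuals to vanish only along one subsequence. That economy is known from the work of Maingé [14], where the subsequence is chosen differently and is combined with weak compactness.
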